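# Does the Worker Need Its Smoothness Matrix? Sharp Limits of Sparsification with Server-Side Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothness-aware sparsifier of Safaryan, Hanzely and Richtárik (2021) uses the smoothness matrix of a local loss twice. The worker transforms its gradient before dropping coordinates, and the server undoes the transformation. We ask what is lost if the worker sends *raw* partial derivatives and only the server uses the matrix.

For every spectrum and every distribution of the message length, we give a formula for a variance that is attainable in every eigenbasis and asymptotically optimal in a generic one. Optimality holds even among adaptive schemes with nonlinear decoders.

The loss depends on how length is counted. Suppose the best linear compressor in dimension $d$ needs $\tau\ge1$ numbers to reach a given variance. Raw messages of *fixed* length $\tau+\frac12\sqrt{d\tau}+2$ reach the same variance, and the constant $\frac12$ is sharp. Raw messages of *average* length $c_\star\tau$ also reach it, where $c_\star\approx1.1267$ comes from Zolotarev's elliptic functions and is again sharp. For a *synchronous round* with $n$ workers, the worst-case cost is $\Theta(\min\{n\tau,\sqrt{d\tau}\})$.

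## 1 Introduction

Consider $n$ workers and a server that jointly solve

$$\min_{x\in\mathbb R^d} f(x)+R(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

Worker $i$ holds the convex loss $f_i$, and $R$ is a proper closed convex regularizer. Sending full gradients is expensive, so workers compress them.

### 1.1 Sparsification

A sparsifier sends the gradient coordinates in a random set $S\subseteq[d]$, and the server divides each by its inclusion probability. This asks little of the worker, which only evaluates the requested partial derivatives.

### 1.2 Smoothness-aware compression

A function $\phi$ is $\mathbf L$-smooth if $\phi(x)\le\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac12\|x-y\|_{\mathbf L}^2$ for all $x,y$. Safaryan, Hanzely and Richtárik (2021), henceforth SHR, estimate a gradient $g$ of such a function by

$$\mathbf L^{1/2}\mathbf C\,\mathbf L^{-1/2}g, \tag{1}$$

where $\mathbf C$ is an unbiased diagonal sparsifier. Their methods DCGD+, DIANA+ and ADIANA+ save a great deal of communication. However, the worker must now compute its whole gradient and multiply it by a dense matrix. Wang et al. (2022) extended (1) to quantization. Yue et al. (2023) instead use Gaussian projections, which also mix all coordinates.

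### 1.3 Samples and linear measurements

Approximation theory compares point samples with general linear measurements; see Krieg and Ullrich (2026). Randomized samples are as good up to constant factors in both number and error (Dolbeault and Cohen, 2021; Chkifa and Dolbeault, 2023). These results allow biased reconstructions, whereas the averaging over workers in (2) below needs unbiased ones. Rhee and Glynn (2015) remove bias by occasionally paying for a much more accurate estimate. Our results quantify how far such occasional long messages are necessary.

## 2 Moving the Smoothness Information

### 2.1 One number per compressor

Throughout, $\mathbf L\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Every compressor $\mathcal C$ is unbiased, meaning $\mathbb E\,\mathcal C(g)=g$ for all $g\in\mathbb R^d$. We measure its variance by

$$\mathcal L(\mathcal C,\mathbf L):=\sup_{g\ne0}\frac{\mathbb E\|\mathcal C(g)-g\|^2}{\|g\|^2_{\mathbf L^{-1}}}.$$

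For (1), this is the constant $\widetilde{\mathcal L}$ of SHR. In general it is the constant of Wang et al. (2022) for the operator $x\mapsto\mathbf L^{-1/2}\mathcal C(\mathbf L^{1/2}x)$.

Theorem 1 of Wang et al. shows why this number matters. Let $f_i$ be convex, lower bounded and $\mathbf L_i$-smooth. Let $f$ be $\mu$-strongly convex with smoothness constant $L_f$. Take independent compressors with $\mathcal L(\mathcal C_i,\mathbf L_i)\le\rho$ and a step size $0<\gamma\le(L_f+2\rho/n)^{-1}$. Then proximal gradient descent with the estimator $\frac1n\sum_i\mathcal C_i(\nabla f_i(x^k))$ satisfies

$$\mathbb E\|x^k-x^*\|^2\le(1-\gamma\mu)^k\|x^0-x^*\|^2+\frac{2\gamma\rho}{\mu n^2}\sum_{i=1}^n\|\nabla f_i(x^*)\|^2_{\mathbf L_i^{-1}}. \tag{2}$$

Compressors with the same $\rho$ have the same guarantee, so we compare them by message length.

### 2.2 "Let not thy left hand know what thy right hand doeth" (Mat 6:3)

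**Definition 1 (Linear, raw and plain compressors).**

- A *linear compressor* draws a random seed and measures $\langle v_1,g\rangle,\dots,\langle v_\ell,g\rangle$. Each $v_i$, the decision to stop, and the output may be arbitrary measurable functions of the seed and the measurements made so far. The number $\ell\le d$ is its *length*.
- It is *raw* if the $v_i$ are distinct coordinate vectors.
- It is a *plain sparsifier* if $\mathcal C(g)=\mathbf Dg$, where the random pair $(S,\mathbf D)$ does not depend on $g$ and the columns of $\mathbf D$ outside $S$ are zero. Its length is $|S|$.

To run a plain sparsifier, the server draws $(S,\mathbf D)$ and sends $S$ along with the model. The worker returns those partial derivatives and never sees $\mathbf L$. Our raw constructions are all plain sparsifiers, while our lower bounds cover all raw compressors. Length constraints are imposed on every input.

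## 3 Motivation and Contributions

We study the following question, which to our knowledge has not been posed before.

> How much longer must messages be if the smoothness matrix may be used only at the server?

**Table 1.** Length needed for $\mathcal L\le\rho$, where $\tau=\sum_j\lambda_j/(\lambda_j+\rho)$. The raw lower bounds hold for worst-case $\mathbf L$.

| Length measure | Best linear compressor | Raw: sufficient | Raw: lower bound | Reference |
|---|---|---|---|---|
| Fixed | $\lceil\tau\rceil$ | $\tau+\frac12\sqrt{d\tau}+2$ | $\frac12\sqrt{d\tau}$ | Theorem 3 |
| Average | $\tau$ | $c_\star\tau$ | $(c_\star-\varepsilon)\tau$ | Theorem 4 |
| Longest of $n$ | in $[\tau,\lceil\tau\rceil]$ | $O(\min\{n\tau,\sqrt{d\tau}+1\})$ | $\frac1{24}\min\{n\tau,\sqrt{d\tau}\}$ | Theorem 5 |

### 3.1 A formula for every length distribution

Theorem 2 expresses the best variance in terms of the spectrum and the distribution of the length. It also shows that a random eigenbasis is asymptotically the worst one.

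### 3.2 Fixed length: the worker needs the matrix

With about $k$ raw coordinates per message, the variance is roughly $d/k$ times the harmonic mean of the top $k$ to $2k$ eigenvalues. The server can remove a few outliers. In a generic basis it gains nothing further from the decay of the remaining spectrum.

### 3.3 Average length: the worker does not need the matrix

If long messages are allowed occasionally, less than $13\%$ extra communication matches every linear compressor. We determine the exact constant.

### 3.4 Synchronous rounds

A synchronous round waits for its longest message. The worst-case overhead grows linearly in $n$ until it reaches $\sqrt{d/\tau}$.

## 4 Raw Sparsification under Matrix Smoothness

### 4.1 The linear benchmark

Write $\tau_\rho(\mathbf L):=\sum_j\lambda_j/(\lambda_j+\rho)$ for $\rho>0$.

**Proposition 1 (see A.3).** *Every linear compressor with $\mathcal L(\mathcal C,\mathbf L)\le\rho$ has $\sup_g\mathbb E\ell\ge\tau_\rho(\mathbf L)$. Some such compressor has $\mathbb E\ell=\tau_\rho(\mathbf L)$ and $\ell\le\lceil\tau_\rho(\mathbf L)\rceil$.*

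The optimal compressor samples in the eigenbasis. Such sampling is known to be optimal for a given input matrix or covariance (Benzing et al., 2019; Bakong et al., 2026). Proposition 1 is the worst-case form that we need as a benchmark.

### 4.2 Arbitrary length distributions

For $\sigma\in(0,\infty)^d$ and real $k\in[0,d]$, define

$$a_j(k):=\frac{\sigma_j}{\sigma_j+t},\qquad\text{where } t\in[0,\infty]\text{ solves }\sum_{j=1}^d\frac{\sigma_j}{\sigma_j+t}=k.$$

The functions $a_j$ are increasing and sum to $k$, so each is 1-Lipschitz. For a random length $\kappa\in[0,d]$ with $\mathbb E\kappa>0$, put

$$\Phi(\sigma):=\sum_{j=1}^d\sigma_j\Big(\frac1{\mathbb E\,a_j(\kappa)}-1\Big),\qquad \mathcal L^\star(\lambda,\kappa):=\sup_\sigma\frac{\Phi(\sigma)}{\sum_j\sigma_j/\lambda_j}. \tag{3}$$

To model a generic eigenbasis, let $\mathbf U$ be Haar distributed on $SO(Nd)$. Let $\Pi_j$ project onto the span of its $j$-th group of $N$ columns. The *blow-up* $\mathbf L_N:=\sum_j\lambda_j\Pi_j$ repeats each eigenvalue $N$ times.

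**Theorem 2 (see A.4).**

*(a) For every $\mathbf L$ with spectrum $\lambda$, there is a plain sparsifier whose length is distributed as $\min\{\lceil\kappa\rceil+1,d\}$ and which satisfies $\mathcal L(\mathcal C,\mathbf L)\le\mathcal L^\star(\lambda,\kappa)$.*

*(b) Consider raw compressors on $\mathbb R^{Nd}$ whose length is stochastically at most $N\kappa+2$. The infimum of $\mathcal L(\mathcal C,\mathbf L_N)$ over them converges in probability to $\mathcal L^\star(\lambda,\kappa)$ as $N\to\infty$.*

The proof also gives $\mathcal L^\star(\lambda,\kappa)\le(d/\mathbb E\kappa-1)\lambda_1$, which is the classical bound in terms of the smoothness constant.

**Proof technique.** By convex separation, it suffices to handle one Gaussian input at a time. For a Gaussian input we use volume sampling. For the lower bound, we show that in a random basis all coordinate sets of a given size reveal almost the same amount about each eigenspace. Hence no sampling rule, adaptive or not, does asymptotically better.

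### 4.3 Fixed length

**Theorem 3 (see A.5).** *For a constant length $k\in(0,d)$,*

$$\mathcal L^\star(\lambda,k)=d\Big/\inf\Big\{\sum_j\frac{a_j}{\lambda_j(1-a_j)}:\ a\in(0,1)^d,\ \sum_ja_j=k\Big\}. \tag{4}$$

*If $k\le d/2$ is an integer, then*

$$\frac{d}{\sum_{j\le2k}\lambda_j^{-1}}\le\mathcal L^\star(\lambda,k)\le\frac{d}{\sum_{j\le k}\lambda_j^{-1}}. \tag{5}$$

*With $\tau=\tau_\rho(\mathbf L)$, some plain sparsifier of fixed length at most $\tau+\frac12\sqrt{d\tau}+2$ has $\mathcal L\le\rho$. There are instances with $\tau/d$ arbitrarily small in which no raw compressor of length at most $\frac12\sqrt{d\tau}$ has $\mathcal L\le\rho$.*

For example, if $\lambda_{2k}\ge\lambda_1/2$, then $\mathcal L^\star\ge d\lambda_1/(4k)$, however small the other eigenvalues are. This is within a factor of four of uniform sparsification, which ignores the matrix.

### 4.4 Average length

Let $K(\beta)=\int_0^{\pi/2}(1-\beta^2\sin^2\theta)^{-1/2}d\theta$. Let $\beta\approx0.4978$ be the unique root in $(0,1)$ of

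$$2\Big(\frac{\pi}{2K(\beta)}\Big)^2=6\beta-1-\beta^2,\qquad\text{and put}\qquad c_\star:=\frac{(1+\beta)^2}{4\beta}\approx1.1267. \tag{6}$$

**Theorem 4 (see A.6).** *For all $\mathbf L$ and $\rho$, some plain sparsifier has $\mathcal L\le\rho$ and $\mathbb E|S|\le c_\star\tau_\rho(\mathbf L)$. No smaller constant has this property, even if all raw compressors are allowed.*

**Proof technique.** We mix determinantal samplings of different sizes. Choosing the mixture amounts to approximating $\sqrt\sigma$ by an average of the functions $\sigma/(\sigma+t)$. The extremal function equioscillates infinitely often and is of Zolotarev type (see Akhiezer, 1990). Its points of equioscillation supply the spectrum of the hard instances.

**Remark 1 (Universality).** The proofs use only that $\mathbf M=\mathbf I+\rho\mathbf L^{-1}$ satisfies $\mathbf M\succeq\mathbf I$. They therefore apply to $\mathbf M=\mathbb E[\mathbf A^\top\mathbf A]$ for any square-integrable random matrix with $\mathbb E\mathbf A=\mathbf I$. So one plain sparsifier with $\mathbb E|S|\le c_\star\mathbb E\operatorname{rank}\mathbf A$ satisfies $\mathbb E\|\mathbf Dg-g\|^2\le\mathbb E\|\mathbf Ag-g\|^2$ for all $g$ simultaneously.

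### 4.5 Synchronous rounds

Let $n$ workers have the same matrix $\mathbf L$ and run independent compressors with $\mathcal L\le\rho$. Their *round length* is $T:=\sup_{g_1,\dots,g_n}\mathbb E\max_i\ell_i$. Write $\tau=\tau_\rho(\mathbf L)$.

**Theorem 5 (see A.7).** *Plain sparsifiers achieve*
$$T\le\min\{c_\star n\tau,\ \tau+\tfrac12\sqrt{d\tau}+2\}.$$
*For every integer $r\ge2$, there are instances of arbitrarily large dimension with $2/(r+1)^2\le\tau/d\le2/r^2$ on which, for every $n$, all raw compressors have*
$$T\ge\tfrac1{24}\min\{n\tau,\sqrt{d\tau}\}.$$

**Remark 2 (Construction; see A.8).** If the variance bound $\rho$ is relaxed to $(1+\varepsilon)\rho$, each of our sparsifiers can be sampled with the same length guarantee in a number of steps polynomial in $d$, $\lambda_1/\rho$, $\rho/\lambda_d$ and $1/\varepsilon$. A step consists of dense linear algebra, scalar computations and one determinantal sample.

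## 5 Comparison with the Original Compressor

Suppose the sampling in (1) has marginals $p_j$. Then $\widetilde{\mathcal L}$ is the top eigenvalue of $\mathbb E[(\mathbf C-\mathbf I)\mathbf L(\mathbf C-\mathbf I)]$, whose diagonal entries are $(1/p_j-1)\mathbf L_{jj}$. Hence any sampling with $\widetilde{\mathcal L}\le\rho$ has average length at least

$$\sum_j\frac{\mathbf L_{jj}}{\mathbf L_{jj}+\rho}. \tag{7}$$

The independent importance sampling of SHR attains (7).

**Remark 3 (Where raw coordinates win).** By Proposition 1 and Theorem 4, raw coordinates never need more than $c_\star$ times (7) on average. They can need far fewer. For $\mathbf L=\mathbf 1\mathbf 1^\top+\mathbf I/d$ and $\rho=1$, the quantity (7) exceeds $d/2$. Yet three raw coordinates suffice for every $d\ge4$, by Theorem 2(a) and (5) with $k=2$.

**Remark 4 (Where the worker's transformation wins).** On the instances of Theorem 5, (7) is at most $\operatorname{tr}\mathbf L/\rho\le\frac32\tau$. The length of (1) is a sum of independent Bernoulli variables, so its round length is at most $\frac32\tau+\sqrt{3n\tau/2}$. Take $\tau\asymp d/n$, the regime highlighted by SHR, and let $d$ be large. Then every raw scheme has rounds longer than those of (1) by a factor $\Omega(\sqrt n)$.

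## 6 Conclusions, Extensions and Future Work

The worker's transformation is worth at most a factor $c_\star$ in total traffic. Its substantial benefit is that it keeps all messages short at once. Two extensions remain open.

- **Greedy selection.** A worker that inspects its whole gradient before choosing $S$ conveys information through $S$ itself. Our lower bounds do not cover this.
- **Finite multiplicities.** We do not know the exact worst-case variance for a given spectrum without passing to blow-ups.

## 7 Limitations

- The lower bounds concern one call of an unbiased compressor. They do not restrict algorithms that use biased messages or spread one message over several rounds.
- The lower bounds are worst-case over eigenbases. For diagonal $\mathbf L$, raw coordinates lose nothing.
- The rates of DIANA+ and ADIANA+ also involve a second variance parameter, which we do not optimize.
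- The server still performs dense computations. We report no experiments and make no claim about practical running time.

# Appendix

## A Proofs

Below, $\Sigma\succ0$ has eigenpairs $(\sigma_j,u_j)$. We write $\Sigma_S^\dagger$ for $(\Sigma_{SS})^{-1}$ padded with zeros. The matrix $\mathbf P_S:=\Sigma^{1/2}\Sigma_S^\dagger\Sigma^{1/2}$ is an orthogonal projector of rank $|S|$. The $m$-th elementary symmetric polynomial is $e_m$. For positive arguments, Newton's inequalities give $e_{m-1}e_{m+1}\le e_m^2$.

### A.1 Three lemmas

**Lemma 6 (Gaussian test).** *Run a linear compressor on $g\sim\mathcal N(0,\Sigma)$. Let $\mathbf P$ project onto the span of $\Sigma^{1/2}v_1,\dots,\Sigma^{1/2}v_\ell$, and let $q_j=\mathbb E[u_j^\top\mathbf Pu_j]$. Then $\sum_jq_j\le\mathbb E\ell$ and*
$$\mathbb E\|\mathcal C(g)-g\|^2\ge\sum_j\sigma_j(1/q_j-1).$$

*Proof.* The first claim follows from $\operatorname{tr}\mathbf P\le\ell$. For the second, assume the left side is finite and write $g=\Sigma^{1/2}\xi$.

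Each measurement direction is determined by the seed and the earlier measurements. By induction, the law of $\xi$ given the seed and all measurements is $\mathcal N(\mathbf P\xi,\mathbf I-\mathbf P)$. Thus $z_j=u_j^\top\mathbf P\xi$ is the conditional mean of $\xi_j=u_j^\top\xi$, and $\mathbb Ez_j^2=q_j$.

Put $y_j=u_j^\top\mathcal C(g)$. Unbiasedness and Cauchy–Schwarz give
$$\sqrt{\sigma_j}=\mathbb E[y_j\xi_j]=\mathbb E[y_jz_j]\le(q_j\,\mathbb Ey_j^2)^{1/2}.$$
Finally, $\mathbb E(y_j-u_j^\top g)^2=\mathbb Ey_j^2-\sigma_j$. ∎

Given a law of $S$ for which $\mathbf J:=\mathbb E\Sigma_S^\dagger$ is invertible, we use the generalized least-squares decoder (compare Schaden and Ullmann, 2020)

$$\mathbf D=\mathbf J^{-1}\Sigma_S^\dagger,\qquad\text{for which}\qquad\mathbb E\mathbf D=\mathbf I,\quad\operatorname{tr}\big(\Sigma\,\mathbb E[\mathbf D^\top\mathbf D]\big)=\operatorname{tr}\mathbf J^{-1}. \tag{8}$$

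The last identity uses $\Sigma_S^\dagger\Sigma\Sigma_S^\dagger=\Sigma_S^\dagger$.

**Lemma 7 (Separation).** *Let $\mathcal P$ be a closed convex set of laws of $S$, and let $\mathbf M\succeq\mathbf I$. Suppose that for every $\Sigma\succ0$, some law in $\mathcal P$ has $\operatorname{tr}\mathbf J^{-1}\le\operatorname{tr}(\Sigma\mathbf M)$. Then some plain sparsifier with law in $\mathcal P$ has $\mathbb E[\mathbf D^\top\mathbf D]\preceq\mathbf M$.*

For $\mathbf M=\mathbf I+\rho\mathbf L^{-1}$, the conclusion says exactly that $\mathcal L\le\rho$.

*Proof.* Let $\mathcal A$ be the set of symmetric matrices $\mathbf M'$ with the following property. There are $\pi\in\mathcal P$ and matrices $\mathbf F_S$, with zero columns outside $S$, such that
$$\sum_S\mathbf F_S=\mathbf I,\qquad\sum_S\frac{\|\mathbf F_Sg\|^2}{\pi_S}\le g^\top\mathbf M'g\quad\text{for all }g.$$
Here $0/0=0$ and $x/0=\infty$ for $x>0$. Such data define a plain sparsifier with $\mathbf D=\mathbf F_S/\pi_S$.

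The map $(y,\pi)\mapsto\|y\|^2/\pi$ is convex and lower semicontinuous, and $\|\mathbf F_S\|^2\le\|\mathbf M'\|$. Hence $\mathcal A$ is convex and closed. It is also nonempty and closed under adding positive semidefinite matrices.

Suppose $\mathbf M\notin\mathcal A$. Separation gives $\Sigma\succeq0$ with $\inf_{\mathbf M'\in\mathcal A}\operatorname{tr}(\Sigma\mathbf M')>\operatorname{tr}(\Sigma\mathbf M)$. All $\mathbf M'\in\mathcal A$ are positive semidefinite, so this inequality survives adding a small multiple of $\mathbf I$ to $\Sigma$. The decoder (8) then contradicts it. ∎

Part (i) of the next lemma is due to Mutný et al. (2020). The expectation formula behind part (ii) appears in Rodomanov and Kropotov (2020).

**Lemma 8 (Determinantal sampling).** *Let $k=\sum_j\sigma_j/(\sigma_j+t)$.*

*(i) If $0<t<\infty$ and $\Pr(S)\propto t^{-|S|}\det\Sigma_{SS}$, then $\mathbf J=(\Sigma+t\mathbf I)^{-1}$ and $\mathbb E|S|=k$.*

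*(ii) If $k$ is an integer and $\Pr(S)\propto\det\Sigma_{SS}$ on sets of size $\min\{k+1,d\}$, then $\mathbf J\succeq(\Sigma+t\mathbf I)^{-1}$.*

*Proof.* Differentiating $\sum_Sz^{|S|}\det\Sigma_{SS}=\det(\mathbf I+z\Sigma)$ with respect to $\Sigma$ gives
$$\sum_Sz^{|S|}\det(\Sigma_{SS})\,\Sigma_S^\dagger=z\det(\mathbf I+z\Sigma)(\mathbf I+z\Sigma)^{-1}.$$
Part (i) follows with $z=1/t$, since $|S|=\operatorname{tr}(\Sigma\Sigma_S^\dagger)$.

Part (ii) is trivial if $k=0$ or $k\ge d-1$, so assume otherwise. Let $E_{m,j}$ be $e_m$ evaluated at $\sigma$ with $\sigma_j$ removed, and let $r_{m,j}=E_{m,j}/E_{m-1,j}$. Comparing coefficients of $z^m$ shows that sampling sets of size $m$ gives $\mathbf J$ the eigenvalue $1/(\sigma_j+r_{m,j})$ on $u_j$. By Newton's inequalities,
$$r_{k+1,j}\le s:=\frac{e_{k+1}(\sigma)}{e_k(\sigma)}=\frac{E_{k+1,j}+\sigma_jE_{k,j}}{E_{k,j}+\sigma_jE_{k-1,j}}\le r_{k,j}.$$
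Sampling sets of size $k$ gives $k=\sum_j\sigma_j/(\sigma_j+r_{k,j})\le\sum_j\sigma_j/(\sigma_j+s)$. Hence $s\le t$, and so $r_{k+1,j}\le t$ for all $j$. ∎

### A.2 Generic eigenbases

For a single random subspace, formulas like the next one are known (Dereziński et al., 2020). We need one that holds for all coordinate subspaces simultaneously. Constants $C$ below depend only on the vector $\sigma$.

**Lemma 9.** *Fix $\sigma\in(0,\infty)^d$ and let $\Sigma=\sum_j\sigma_j\Pi_j$. With probability tending to one as $N\to\infty$, all $S\subseteq[Nd]$ and all $j$ satisfy*
$$\Big|\tfrac1N\operatorname{tr}(\Pi_j\mathbf P_S)-a_j(|S|/N)\Big|\le CN^{-1/4}.$$

*Proof.* Put $D=Nd$ and $s=|S|$. The case $s=0$ is trivial. Write
$$\Sigma(\theta)=\sum_je^{\theta_j}\sigma_j\Pi_j=\mathbf U\Lambda(\theta)\mathbf U^\top,\qquad F_S(\theta)=\log\det\Sigma(\theta)_{SS},$$
with $\Lambda(\theta)$ diagonal. Then $\partial_jF_S(0)=\operatorname{tr}(\Pi_j\mathbf P_S)$. By Cauchy–Binet,
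$$e^{F_S(\theta)}=\sum_{|Q|=s}\det(\mathbf U_{SQ})^2\prod_{l\in Q}\Lambda_l(\theta).$$
So $F_S$ is convex. The squared minors sum to one and have equal expectations, which gives $\mathbb Ee^{F_S(\theta)}=e_s(\Lambda(\theta))/\binom Ds$.

*Concentration.* If $F$ is $B$-Lipschitz on $SO(D)$ in the Frobenius norm, then
$$\Pr(|F-\mathbb EF|\ge u)\le2e^{-(D-2)u^2/(24B^2)}$$
(Meckes, 2019, Theorem 5.17). For $\|\theta\|_\infty\le1$, the eigenvalues of $\Sigma(\theta)_{SS}$ lie in $[1/C,C]$. On such matrices $\log\det$ is $C\sqrt D$-Lipschitz, and the map $\mathbf U\mapsto\Sigma(\theta)_{SS}$ is $C$-Lipschitz. Thus $F_S(\theta)$ has tails $2e^{-u^2/C}$ about its mean. In particular, $|\mathbb EF_S-\log\mathbb Ee^{F_S}|\le C$.

Let $\epsilon=N^{-1/4}$. Consider $\theta=0$ and the $2d$ vectors with a single nonzero entry $\pm\epsilon$. Take a union bound over these vectors and all $2^D$ sets. With probability tending to one,
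$$F_S(\theta)-F_S(0)\le\log\frac{e_s(\Lambda(\theta))}{e_s(\Lambda(0))}+C\sqrt N \tag{9}$$
holds for all of them.

*Derivatives.* Let $t=e_s(\Lambda(0))/e_{s-1}(\Lambda(0))$ and $\alpha_j=\sigma_j/(\sigma_j+t)$. By Newton's inequalities, the term with $m=s$ is largest in $\sum_me_m(\Lambda(0))t^{-m}=\prod_l(1+\Lambda_l(0)/t)$. So for the vector with $\theta_j=\pm\epsilon$,
$$\frac{e_s(\Lambda(\theta))}{e_s(\Lambda(0))}\le(D+1)\prod_l\frac{t+\Lambda_l(\theta)}{t+\Lambda_l(0)}=(D+1)\big(1+\alpha_j(e^{\pm\epsilon}-1)\big)^N.$$
Convexity of $F_S$ and (9) now yield
$$\pm\epsilon\operatorname{tr}(\Pi_j\mathbf P_S)\le\pm\epsilon N\alpha_j+N\epsilon^2+C\sqrt N.$$
Hence $|\frac1N\operatorname{tr}(\Pi_j\mathbf P_S)-\alpha_j|\le CN^{-1/4}$. Summing over $j$ shows that $\sum_i\alpha_i$ is within $CN^{-1/4}$ of $s/N$. The claim follows because $\alpha_j=a_j(\sum_i\alpha_i)$ and $a_j$ is 1-Lipschitz. ∎

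For a raw compressor, the projector in Lemma 6 is $\mathbf P_S$, where $S$ is the set of coordinates read. Apply the convexity of $1/q$ within each block $\Pi_j$. On the event of Lemma 9, every raw compressor run on $g\sim\mathcal N(0,\Sigma)$ satisfies

$$\mathcal L(\mathcal C,\mathbf L_N)\sum_j\frac{\sigma_j}{\lambda_j}\ \ge\ \frac1N\mathbb E\|\mathcal C(g)-g\|^2\ \ge\ \sum_j\sigma_j\Big(\frac1{\mathbb E\,a_j(\ell/N)+CN^{-1/4}}-1\Big). \tag{10}$$

### A.3 Proof of Proposition 1

Let $\mathbf M=\mathbf I+\rho\mathbf L^{-1}$, and let $b_j=\lambda_j/(\lambda_j+\rho)$ be the eigenvalues of $\mathbf M^{-1}$. Lemma 6 with $\Sigma=\mathbf M^{-2}$ and Cauchy–Schwarz give
$$\sum_jb_j=\operatorname{tr}(\Sigma\mathbf M)\ge\sum_j\frac{b_j^2}{q_j}\ge\frac{(\sum_jb_j)^2}{\mathbb E\ell}.$$

For attainment, lay intervals of lengths $b_j$ end to end, and select those hit by a uniformly shifted copy of $\mathbb Z$. Interval $j$ is selected with probability $b_j$, and at most $\lceil\sum_jb_j\rceil$ intervals are selected. Send the selected coordinates of $g$ in the eigenbasis of $\mathbf M$, and divide each by $b_j$. The variance is $g^\top(\mathbf M-\mathbf I)g$. ∎

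### A.4 Proof of Theorem 2

(a) Fix $\Sigma$, with eigenvalues in decreasing order. Draw $\kappa$, then draw $S$ as in Lemma 8(ii) with $k=\lceil\kappa\rceil$. Since $a_j$ is increasing, $\mathbf J\succeq\sum_j\sigma_j^{-1}\mathbb E[a_j(\kappa)]\,u_ju_j^\top$. Therefore
$$\operatorname{tr}\mathbf J^{-1}-\operatorname{tr}\Sigma\le\Phi(\sigma)\le\mathcal L^\star\sum_j\frac{\sigma_j}{\lambda_j}\le\mathcal L^\star\operatorname{tr}(\Sigma\mathbf L^{-1}). \tag{11}$$
The last step is the trace rearrangement inequality. Apply Lemma 7 to the set of laws with the prescribed distribution of $|S|$.

(b) The length constraint gives $\mathbb Ea_j(\ell/N)\le\mathbb Ea_j(\kappa)+2/N$. The lower bound follows from (10) with $\sigma$ nearly optimal in (3).

For the upper bound, we first show that $\Phi$ is concave. Let $v_N(\sigma)$ be the infimum of $\frac1N\mathbb E\|\mathbf Dg-g\|^2$ for $g\sim\mathcal N(0,\sum_j\sigma_j\Pi_j)$, taken over plain sparsifiers obeying the length constraint. It is an infimum of linear functions of $\sigma$, hence concave. By (8) and the first inequality in (11), $v_N\le\Phi$. By (10), $v_N(\sigma)\to\Phi(\sigma)$ in probability. So $\Phi$ is concave, in every dimension and for every length distribution.

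The function $\Phi$ is also symmetric. Averaging all entries of $\sigma$ gives $\Phi(\sigma)\le(d/\mathbb E\kappa-1)\sum_j\sigma_j$, so $\mathcal L^\star\le(d/\mathbb E\kappa-1)\lambda_1<\infty$.

Now consider (3) for the spectrum of $\mathbf L_N$ and the length $N\kappa$. Averaging $\sigma$ within each block preserves the denominator and does not decrease the numerator. The supremum therefore equals $\mathcal L^\star(\lambda,\kappa)$, and part (a) completes the proof. ∎

### A.5 Proof of Theorem 3

The ratio in (3) is invariant under scaling $\sigma$, so we may take $t=1$. Then $\sigma_j=a_j/(1-a_j)$ and $\Phi(\sigma)=d$, which gives (4).

The objective in (4) is at least $\sum_ja_j/\lambda_j\ge\sum_{j\le k}\lambda_j^{-1}$. It tends to $\sum_{j\le2k}\lambda_j^{-1}$ when the first $2k$ entries of $a$ tend to $\frac12$ and the others tend to zero. This proves (5).

*Sufficiency.* Let $k=\tau+\frac12\sqrt{d\tau}$. If $k\ge d$, send everything. Otherwise take any feasible $a$, and put $\sigma_j=a_j/(1-a_j)$ and $b_j=\lambda_j/(\lambda_j+\rho)$. Then $a_j\le\frac12\sqrt{\sigma_j}$ and $1-b_j\le\sqrt{1-b_j}=\sqrt{\rho b_j/\lambda_j}$. By Cauchy–Schwarz,
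$$\tfrac12\sqrt{d\tau}=\sum_j(a_j-b_j)\le\sum_ja_j(1-b_j)\le\tfrac12\Big(\tau\rho\sum_j\frac{\sigma_j}{\lambda_j}\Big)^{1/2}.$$
So $\mathcal L^\star(\lambda,k)\le\rho$, and Theorem 2(a) applies.

*Sharpness.* Take $d\ge2$, $\lambda=(1,\delta,\dots,\delta)$ and $\rho=d-1$. As $\delta\to0$, we have $\tau\to1/d$ and $k:=\frac12\sqrt{d\tau}\to\frac12$. Letting $a\to(k,0,\dots,0)$ in (4) gives $\mathcal L^\star(\lambda,k)\ge d(1-k)/k$, which exceeds $\rho$ for small $\delta$.

By Theorem 2(b), length $Nk$ is insufficient for some large blow-up. Blowing up multiplies both $d$ and $\tau$ by $N$. It preserves $\tau/d$, which is arbitrarily small when the starting dimension is large. ∎

### A.6 Proof of Theorem 4

Write $c=c_\star$. In the equation for $\beta$ in (6), the left side decreases to $0$ and the right side increases to $4$ on $(0,1)$. At $\beta=\frac13$ the right side is $\frac89$, while the left side is at least $2(1-\beta^2)=\frac{16}9$. So the root is unique and exceeds $\frac13$, which gives $1<c<\frac43$.

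Put $K=K(\beta)$, $\beta'=\sqrt{1-\beta^2}$, $K'=K(\beta')$ and $h=\pi K'/(2K)$. For $i\ge1$ define
$$s_0=\frac1\beta\Big(\frac\pi{2K}\Big)^2,\qquad s_i=\frac{s_0}{\cosh^2(ih)},\qquad t_i=\frac{s_0}{\sinh^2(ih)}.$$
Equation (6) says that $s_0=4-2c$, so $s_0>c$. Finally, let
$$p(\sigma)=\prod_{i\ge1}\frac{\sigma+t_{2i}}{\sigma+t_{2i-1}},\qquad\chi(\sigma)=\frac\sigma{p(\sigma)}+p(\sigma).$$

**Lemma 10.**

*(i) We have $p(\sigma)=\int\frac\sigma{\sigma+t}\,d\nu(t)$ for a probability measure $\nu$ on $\{t_1,t_3,t_5,\dots\}$.*

*(ii) For all $\sigma>0$ and $m\ge1$, we have $\chi(\sigma)\le\sigma m+c/m$.*

*(iii) The ratio $s_i/p(s_i)^2$ equals $\beta$ for odd $i$ and $1/\beta$ for even $i$. Moreover, $\chi(s_i)=2\sqrt{cs_i}$, and $\chi(\sigma)-\sigma\to c$ as $\sigma\to\infty$.*

*Proof.* Jacobi's product formula (Akhiezer, 1990), normalized by $\operatorname{sn}'(0)=1$, reads
$$\operatorname{sn}\Big(\frac{2Kx}\pi,\beta\Big)=\frac{2K}\pi\sin x\prod_{i\ge1}\frac{1+\sin^2x/\sinh^2(2ih)}{1+\sin^2x/\sinh^2((2i-1)h)}.$$
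Hence
$$p(\sigma)=\sqrt{\beta\sigma}\,\operatorname{sn}(2Kx/\pi,\beta)\qquad\text{when }\sin x=\sqrt{s_0/\sigma}. \tag{12}$$

For $\sigma=s_0/\cosh^2v\le s_0$, take $x=\frac\pi2+\sqrt{-1}\,v$. We use the identity $\operatorname{sn}(K+\sqrt{-1}\,u,\beta)=1/\operatorname{dn}(u,\beta')$. For real $u$, the function $\operatorname{dn}(u,\beta')$ lies in $[\beta,1]$. It equals $\beta$ at odd multiples of $K'$ and $1$ at even multiples. Thus $\beta\le\sigma/p(\sigma)^2\le1/\beta$ on $(0,s_0]$, with the stated values at the points $s_i$. Since $\sqrt\beta+1/\sqrt\beta=2\sqrt c$, we get
$$\chi(\sigma)\le2\sqrt{c\sigma}\quad\text{on }(0,s_0],\qquad\text{with equality at each }s_i. \tag{13}$$

The rational function $\prod_{i<r}(\sigma+t_{2i})/\prod_{i\le r}(\sigma+t_{2i-1})$ has interlacing zeros and poles. Its residues are therefore positive, and they sum to one. As $r\to\infty$, it converges to $p(\sigma)/\sigma$. A weak limit of the residue measures gives $\nu$. This measure has no atom at zero because $p(0+)=0$. This proves (i).

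Insert $\operatorname{sn}u=u-(1+\beta^2)u^3/6+O(u^5)$ and $\arcsin y=y+y^3/6+O(y^5)$ into (12). As $\sigma\to\infty$,
$$p(\sigma)=1-\frac{\beta+\beta^{-1}-s_0}{6\sigma}+O(\sigma^{-2})=1-\frac{c-1}\sigma+O(\sigma^{-2}).$$
This completes (iii) and shows that $\int t\,d\nu=c-1$. Jensen's inequality gives $p(\sigma)\ge\sigma/(\sigma+c-1)$. Together with $p\le1$, this gives $\chi(\sigma)\le\sigma+c$ for all $\sigma$.

The minimum of $\sigma m+c/m$ over $m\ge1$ is $2\sqrt{c\sigma}$ if $\sigma\le c$, and $\sigma+c$ otherwise. Since $s_0>c$, the last bound and (13) prove (ii). ∎

**Upper bound.** Let $\mathbf M=\mathbf I+\rho\mathbf L^{-1}$ and $\tau=\operatorname{tr}\mathbf M^{-1}$. If $c\tau\ge d$, send everything. Otherwise we verify the hypothesis of Lemma 7 for the laws with $\mathbb E|S|\le c\tau$.

That hypothesis is invariant under scaling $\Sigma$. Since $p$ increases continuously from $0$ to $1$, we may assume $\sum_jp(\sigma_j)=c\tau$. Draw $t\sim\nu$, then draw $S$ as in Lemma 8(i). This gives $\mathbb E|S|=c\tau$ and $\mathbf J=\Sigma^{-1}p(\Sigma)$.

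Let $m_j=u_j^\top\mathbf Mu_j\ge1$, and note that $1/m_j\le u_j^\top\mathbf M^{-1}u_j$. By Lemma 10(ii),
$$\operatorname{tr}\mathbf J^{-1}+c\tau=\sum_j\chi(\sigma_j)\le\sum_j\Big(\sigma_jm_j+\frac c{m_j}\Big)\le\operatorname{tr}(\Sigma\mathbf M)+c\tau.$$
Lemma 7 now gives the sparsifier.

**Lower bound.** Suppose a constant $b\le c$ works for all $\mathbf L$ and $\rho$ with raw compressors. We show that $b=c$.

*Step 1: a scalar consequence.* Take any $\sigma_j>0$ and $m_j>1$. Put $\lambda_j=1/(m_j-1)$ and $\rho=1$, so that $\tau_1(\mathbf L_N)=N\sum_j1/m_j$. Apply (10) to the assumed compressor, and let $t$ be the random parameter that defines $a_j(\ell/N)$.

Laws on $[0,\infty]$ form a compact set. Letting $N\to\infty$ along a subsequence gives a law $\tilde\nu$ such that $\tilde p(\sigma)=\int\frac\sigma{\sigma+t}d\tilde\nu$ satisfies
$$\sum_j\frac{\sigma_j}{\tilde p(\sigma_j)}\le\sum_j\sigma_jm_j,\qquad\sum_j\tilde p(\sigma_j)\le b\sum_j\frac1{m_j}.$$
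Add these inequalities. Repeating entries produces arbitrary positive rational weights, and compactness extends this to real weights and to $m_j=1$. So for every finite set $\mathcal E\subset(0,\infty)$, weights $w_\sigma>0$ and numbers $m_\sigma\ge1$, some $\tilde\nu$ satisfies
$$\sum_{\sigma\in\mathcal E}w_\sigma\Big(\frac\sigma{\tilde p(\sigma)}+\tilde p(\sigma)\Big)\le\sum_{\sigma\in\mathcal E}w_\sigma\Big(\sigma m_\sigma+\frac b{m_\sigma}\Big). \tag{14}$$

*Step 2: the weights.* Since $p(s_1)\le1$, Lemma 10(iii) gives $s_1\le\beta<1$. Fix an integer $r\ge1$ and a number $\Omega>1$, and let $\mathcal E=\{s_1,\dots,s_{2r-1},\Omega\}$. Define $y_\sigma$ by the partial fraction expansion
$$\Psi(t):=\frac\Omega{\Omega+t}\cdot\frac{\prod_{i=1}^r(t-t_{2i-1})^2}{\prod_{i=1}^{2r-1}(t+s_i)}=\Omega+\sum_{\sigma\in\mathcal E}y_\sigma\frac\sigma{\sigma+t}.$$
The residues show that $y_{s_i}$ has sign $(-1)^{i+1}$, that $y_\Omega<0$, and that $y_\Omega/\Omega\to-1$ as $\Omega\to\infty$. By Lemma 10(iii), the weights
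$$w_\sigma:=\frac{y_\sigma}{1-\sigma/p(\sigma)^2}$$
are all positive, and $w_\Omega\to1$.

*Step 3: comparison.* The function $z\mapsto\sigma/z+z$ lies above its tangent at $z=p(\sigma)$. So the left side of (14) is at least
$$\sum_\sigma w_\sigma\chi(\sigma)+\int\Psi\,d\tilde\nu-\int\Psi\,d\nu\ \ge\ \sum_\sigma w_\sigma\chi(\sigma)-\Psi(0).$$
The inequality holds because $\Psi$ is nonnegative on $[0,\infty]$, vanishes at the $r$ largest atoms of $\nu$, and decreases on $[0,t_{2r-1}]$.

Choose $m_{s_i}=\sqrt{c/s_i}$ and $m_\Omega=1$. Since $b\le c$, the right side of (14) is at most $\sum_iw_{s_i}\chi(s_i)+w_\Omega(\Omega+b)$. Therefore
$$w_\Omega\big(\chi(\Omega)-\Omega-b\big)\le\Psi(0).$$
The value $\Psi(0)$ does not depend on $\Omega$. Letting $\Omega\to\infty$ gives
$$c-b\le\frac{\prod_{i=1}^rt_{2i-1}^2}{\prod_{i=1}^{2r-1}s_i}.$$
Both $s_i$ and $t_i$ equal $4s_0e^{-2ih}(1+O(e^{-2ih}))$. Since $2r^2-r(2r-1)=r$, the right side is $O(e^{-2rh})$. Letting $r\to\infty$ gives $b\ge c$. ∎

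### A.7 Proof of Theorem 5

The upper bounds follow from Theorem 3, and from Theorem 4 with $\max_i\ell_i\le\sum_i\ell_i$.

For the lower bound, blow up the following data in dimension $r+1$:
$$\lambda=(1,r^{-1},\dots,r^{-1}),\qquad\sigma=(1,r^{-2},\dots,r^{-2}),\qquad\rho=r.$$
The resulting instance has $d=N(r+1)$ and
$$\tau=N\Big(\frac1{1+r}+\frac r{1+r^2}\Big)\in\Big[\frac{2N}{r+1},\frac{2N}r\Big].$$

Take $N$ large and fix a basis for which (10) holds. Give the workers independent inputs from $\mathcal N(0,\Sigma)$. The scaled lengths $\kappa_i=\ell_i/N$ are then independent, and $\mathbb E\max_i\kappa_i\le T/N$. Since $\sum_j\sigma_j/\lambda_j=2$, inequality (10) gives
$$\mathbb E\,a_2(\kappa_i)\ge\frac1{2r^2+1}-o(1)\ge\frac1{3r^2}.$$

We bound $a_2$ in two ways. First, $a_2(k)\le k/r$ always, because $r$ of the functions $a_j$ coincide. Second, if $k\le\frac12$, then $1/(1+t)=a_1(k)\le k$. This gives $1/t\le2k$, and so $a_2(k)\le2k/r^2$.

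Suppose $T\le N/12$. The two bounds give
$$\frac1{3r^2}\le\frac1{6r^2}+\frac1r\,\mathbb E[\kappa_i;\kappa_i>\tfrac12],$$
so $\mathbb E[\kappa_i;\kappa_i>\frac12]\ge1/(6r)$. By Markov's inequality, all $\kappa_l$ are at most $\frac12$ with probability at least $\frac56$. Summing over the disjoint events that only worker $i$ exceeds $\frac12$, we obtain
$$\frac TN\ge\sum_i\mathbb E[\kappa_i;\kappa_i>\tfrac12]\,\Pr\big(\kappa_l\le\tfrac12\text{ for all }l\ne i\big)\ge\frac{5n}{36r}.$$

In either case $T\ge\frac N{12}\min\{1,n/r\}$. The claim follows from $\sqrt{d\tau}\le2N$ and $n\tau\le2Nn/r$. ∎

### A.8 Proof of Remark 2

We replace the separation argument in Lemma 7 by projected stochastic gradient ascent. Let $\eta=\varepsilon\rho/\lambda_1$ and $\delta=\min\{1/(2d),\ \eta/(4\operatorname{tr}\mathbf M)\}$. The feasible set is $\mathcal K=\{\Sigma\succeq\delta\mathbf I:\operatorname{tr}\Sigma=1\}$.

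At the iterate $\Sigma_i\in\mathcal K$, draw $S_i$ from the determinantal mixture of A.4 or A.6, and form $\mathbf D_i$ by (8). Step in the direction $\mathbf G_i=\mathbf D_i^\top\mathbf D_i-\mathbf M$. Then $\mathbb E\operatorname{tr}(\Sigma_i\mathbf G_i)\le0$ and $\|\mathbf D_i\|\le\operatorname{tr}(\mathbf J^{-1})/\delta\le\|\mathbf M\|/\delta$.

If $\|\mathbf G_i\|_F\le G$, the average regret of $m$ steps of size $1/(G\sqrt m)$ is $O(G/\sqrt m)$ (Zinkevich, 2003). Polynomially many steps make it at most $\eta/4$.

Output the pair drawn at a uniformly random step. It is unbiased and has the required length guarantee. Its second moment $\bar{\mathbf M}=\mathbb E[\mathbf D^\top\mathbf D]$ satisfies $\operatorname{tr}(\Sigma(\bar{\mathbf M}-\mathbf M))\le\eta/4$ for all $\Sigma\in\mathcal K$. Taking $\Sigma=\delta\mathbf I+(1-d\delta)uu^\top$ for unit vectors $u$ gives
$$\bar{\mathbf M}\preceq\mathbf M+\eta\mathbf I\preceq\mathbf I+(1+\varepsilon)\rho\mathbf L^{-1}.\qquad∎$$
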